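# Obstacle Problem for von Kármán Equations: Unique Minimizers for Circular Plates under Large Nonnegative Radial Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yau and Gao obtained uniqueness of the energy minimizer, and a dual principle, for the von Kármán obstacle problem under a sign condition on a gap function that depends on the unknown stress. We remove this condition for the homogeneous isotropic circular plate with clamped, immovable edge and Poisson ratio $0\le\nu\le1/2$. For every thickness, every admissible radial obstacle and every nonnegative radial load, of any size, the minimizer among all displacements is unique and axisymmetric, and an enlarged dual problem is exact. Uniqueness and duality persist for all loads within a fixed distance of this class. Uniqueness can fail if $\nu<0$ or if the load changes sign. For general domains and materials we give a criterion, valid at arbitrarily large deflections, under which the free boundary value problem itself has only one solution.

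## 1. Introduction

A von Kármán plate that is clamped along its edge and constrained to lie above a rigid obstacle has a nonconvex energy. Existence theory for unilateral problems of this kind goes back to Duvaut and Lions [8], but uniqueness and duality are more delicate. Using the gap function of Gao and Strang [10], Yau and Gao [13, Theorems 1 and 3] showed that an equilibrium minimizes the energy if its gap function is nonnegative, and is the only minimizer if the gap function is positive. They also derived a dual principle under a condition of the same type; see also Bielski and Telega [2]. The condition amounts to the absence of compression in the plate. For the plate without obstacle, Botelho [3] weakened it to positivity of the sum of the gap function and the bending energy.

These hypotheses concern the unknown solution. The uniqueness theorems known to us that are stated in terms of the data are of two kinds. Those of the first kind require small data, as in Carstensen, Gaddam, Nataraj, Pani and Shylaja [5], where the edge is free of in-plane traction (see also [9]). Those of the second kind compare only axisymmetric states, as in Reiss [12]. The latter restriction matters: when the edge can slide, a symmetric pressure produces unsymmetric wrinkles (Morozov [11], Cheo and Reiss [6], Coman and Bassom [7]). For circular membranes, which have no bending stiffness, solutions free of compression were studied by Beck and Grabmüller [1].

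We work with the boundary conditions of [13]. Our main result, Theorem 2, removes the gap condition for an isotropic circular plate with $0\le\nu\le1/2$, a radial obstacle and a nonnegative radial load. Nothing is assumed about the solution or about the size of the data, and the competing displacements need not be symmetric. Uniqueness extends to a neighborhood of uniform width around this unbounded set of loads. Theorem 3 shows that neither sign assumption can be dropped, and Theorem 4 gives the dual principle.

The gap condition itself can be false in this class, because the clamped edge creates compressive hoop stress. The main step is to show that this compression grows at most like the square root of the radial tension (Lemma 3). That is too little to buckle the plate.

Like Theorem 1 of [13], Theorem 2 concerns minimizers, and it does not exclude unsymmetric equilibria of higher energy. Theorem 1(ii) gives a separate condition, on any domain, that excludes all other equilibria. We verify it for a family of arbitrarily large data.

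## 2. Free Boundary Value Problem and the Gap Function

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain, $h>0$ the thickness and $K>0$ the bending rigidity. The elasticity tensor $C$ is bounded, symmetric and uniformly positive. For a horizontal displacement $u$ and a deflection $\xi$, the strain is
$$\varepsilon(u,\xi)=e(u)+\tfrac12\nabla\xi\otimes\nabla\xi ,$$
where $e(u)$ is the symmetric gradient. We write $\odot$ for the symmetrized tensor product.

The load $f$ belongs to $H^{-2}(\Omega)$, so point and ring loads are allowed. The obstacle $\psi:\Omega\to[-\infty,\infty)$ is always assumed *admissible*, meaning that the closed convex set
$$\mathscr K=\{z\in H_0^2(\Omega): z\ge\psi\text{ in }\Omega\}$$
is nonempty.

**Problem 1.** Find $u$ and $\xi$, with $u=0$ and $\xi=\partial\xi/\partial n=0$ on $\partial\Omega$, such that
$$K\Delta^2\xi-h\operatorname{div}(\sigma\nabla\xi)\ge f,\qquad \xi\ge\psi,\qquad \operatorname{div}\sigma=0,\qquad\sigma=C\varepsilon(u,\xi),$$
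with equality in the first relation where $\xi>\psi$.

To state the weak form, put
$$a(z,w)=K\int_\Omega\Delta z\,\Delta w,\qquad b(\varepsilon,\varepsilon')=\int_\Omega C\varepsilon:\varepsilon'.$$
The associated norms are $\|\cdot\|_a$ and $\|\cdot\|_b$, and $\|\cdot\|_*$ is the norm dual to $\|\cdot\|_a$. Let $\mathscr S$ be the space of symmetric, divergence-free tensor fields in $L^2(\Omega)$. For $\tau\in\mathscr S$, define the gap function $G_\tau$ and the form $Q_\tau$ on $H^2_0(\Omega)$ by
$$G_\tau(w)=\frac h2\int_\Omega\tau\nabla w\cdot\nabla w,\qquad Q_\tau(w)=\|w\|_a^2+2G_\tau(w).\tag{1}$$
The reaction $R(z,\tau)\in H^{-2}(\Omega)$ is given by
$$\langle R(z,\tau),w\rangle=a(z,w)+h\int_\Omega\tau\nabla z\cdot\nabla w-\langle f,w\rangle.\tag{2}$$

**Problem 2.** Find $(u,\xi)\in[H_0^1(\Omega)]^2\times\mathscr K$ such that $\sigma=C\varepsilon(u,\xi)\in\mathscr S$ and
$$\langle R(\xi,\sigma),y-\xi\rangle\ge0\qquad\forall y\in\mathscr K.\tag{3}$$

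By a *solution* we mean a solution of Problem 2. Its reaction is a nonnegative measure, since $\xi+w\in\mathscr K$ whenever $w\ge0$. The gap condition of [13] is $G_\sigma\ge0$. The total potential is
$$\Pi(v,y)=\tfrac12\|y\|_a^2+\tfrac h2\|\varepsilon(v,y)\|_b^2-\langle f,y\rangle .$$

**Lemma 1.** *For $\tau\in\mathscr S$, $v\in[H^1_0(\Omega)]^2$ and $y,z\in H_0^2(\Omega)$,*
$$\Pi(v,y)=\tfrac12Q_\tau(y-z)+\tfrac h2\|\varepsilon(v,y)-C^{-1}\tau\|_b^2+\langle R(z,\tau),y\rangle-\tfrac12Q_\tau(z)-\tfrac h2\|C^{-1}\tau\|_b^2.\tag{4}$$
*In particular, if $(u,\xi)$ is a solution with stress $\sigma$, then*
$$\Pi(v,y)-\Pi(u,\xi)=\tfrac12Q_\sigma(y-\xi)+\tfrac h2\|\varepsilon(v,y)-\varepsilon(u,\xi)\|_b^2+\langle R(\xi,\sigma),y-\xi\rangle.\tag{5}$$

*Proof.* Since $\tau\in\mathscr S$, we have $h\int\tau:\varepsilon(v,y)=G_\tau(y)$. Expanding the squares gives (4). For (5), take $(z,\tau)=(\xi,\sigma)$ and subtract the same identity at $(v,y)=(u,\xi)$. Q.E.D.

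By Korn's inequality, $\{e(v):v\in[H_0^1(\Omega)]^2\}$ is closed in $L^2$. Let $T$ be the $b$-orthogonal projection onto its $b$-orthogonal complement. Each $z\in H_0^2(\Omega)$ determines a unique $v$ with $C\varepsilon(v,z)\in\mathscr S$, and for this $v$ we have $\varepsilon(v,z)=\frac12T(\nabla z\otimes\nabla z)$.

## 3. The Primal Problem and Criteria for Uniqueness

**Problem 3 (P).** Minimize $\Pi$ over $[H_0^1(\Omega)]^2\times\mathscr K$.

A minimizer exists by the direct method, using Korn's inequality and the compact embedding $H_0^2\subset W^{1,4}$. Every minimizer is a solution. Let $c_0=c_0(\Omega,C,h,K)$ be the best constant in
$$\sqrt h\,\|\nabla w\otimes\nabla w\|_b\le c_0\|w\|_a^2 .$$
The first assertion below is the argument of [13] with the bending term retained, as in [3].

**Theorem 1.** *Let $(u,\xi)$ be a solution with stress $\sigma$.*

(i) *Suppose that $Q_\sigma(w)\ge\kappa\|w\|_a^2$ for all $w$, where $\kappa>0$. Then $(u,\xi)$ is the only minimizer, and for all $(v,y)\in[H_0^1(\Omega)]^2\times\mathscr K$,*
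$$\Pi(v,y)-\Pi(u,\xi)\ge\tfrac\kappa2\|y-\xi\|_a^2+\tfrac h2\|\varepsilon(v,y)-\varepsilon(u,\xi)\|_b^2.\tag{6}$$
*If $c_0\|f'-f\|_*<\kappa^{3/2}$, then (P) with load $f'$ also has exactly one minimizer $(u',\xi')$. Its form $Q_{\sigma'}$ is coercive, and $\|\xi'-\xi\|_a\le2\|f'-f\|_*/\kappa$.*

(ii) *Suppose that*
$$Q_\sigma(w)>\tfrac h8\|T(\nabla\xi\odot\nabla w)\|_b^2\qquad\forall w\in\mathscr K-\xi,\ w\ne0.\tag{7}$$
*Then $(u,\xi)$ is the only solution of Problem 2. Condition (7) holds if, almost everywhere,*
$$\sigma\zeta\cdot\zeta\ge\tfrac18\,C(\nabla\xi\odot\zeta):(\nabla\xi\odot\zeta)\qquad\forall\zeta\in\mathbb R^2.\tag{8}$$

*Proof.* (i) Inequality (6), and with it uniqueness, follows from (3) and (5). Write $\varepsilon=\varepsilon(u,\xi)$. Let $(u',\xi')$ be any minimizer for $f'$, with strain $\varepsilon'$, and put $d=\|f'-f\|_*$. By (6) and minimality,
$$\tfrac\kappa2\|\xi'-\xi\|_a^2+\tfrac h2\|\varepsilon'-\varepsilon\|_b^2\le\langle f'-f,\xi'-\xi\rangle\le d\,\|\xi'-\xi\|_a .$$
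Hence $\|\xi'-\xi\|_a\le2d/\kappa$ and $h\|\varepsilon'-\varepsilon\|_b^2\le d^2/\kappa$. It follows that
$$Q_{\sigma'}(w)=Q_\sigma(w)+h\,b(\varepsilon'-\varepsilon,\nabla w\otimes\nabla w)\ge(\kappa-c_0d\kappa^{-1/2})\|w\|_a^2 .$$
The first assertion now applies to $(u',\xi')$.

(ii) Let $(u',\xi')$ be a solution for the same data. Put
$$w=\xi'-\xi,\qquad L=T(\nabla\xi\odot\nabla w),\qquad B=\tfrac12T(\nabla w\otimes\nabla w).$$
Then $\varepsilon'=\varepsilon+L+B$ and $T(\nabla\xi'\odot\nabla w)=L+2B$. Testing each variational inequality with the other solution and adding, we get
$$\begin{aligned}0&\ge\|w\|_a^2+h\,b(\varepsilon+L+B,\,L+2B)-h\,b(\varepsilon,L)\\&=Q_\sigma(w)+2h\|B+\tfrac34L\|_b^2-\tfrac h8\|L\|_b^2 .\end{aligned}$$
By (7), $w=0$. Finally, (8) implies (7) because $T$ is a contraction. Q.E.D.

Condition (8) is invariant under $(u,\xi)\mapsto(t^2u,t\xi)$, so it is not a smallness condition.

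## 4. The Circular Plate and the Hoop Stress

In this section and the next, $\Omega$ is a disc, $f$ and $\psi$ are radial, and
$$C\varepsilon=\frac E{1-\nu^2}\big((1-\nu)\varepsilon+\nu(\operatorname{tr}\varepsilon)I\big),\qquad E>0,\quad -1<\nu\le\tfrac12 .$$
If the radius is $\rho_0$, we measure $x$, $\xi$ and $u$ in units of $\rho_0$, $\sqrt{K/(Eh)}$ and $K/(Eh\rho_0)$. This multiplies $\Pi$ by a constant and preserves the ratio $Q_\sigma(w)/\|w\|_a^2$. We may therefore take $\rho_0=K=h=E=1$. Polar coordinates are denoted by $(r,\varphi)$.

A solution is *axisymmetric* if $\xi$ is radial. Since $\xi$ determines $u$, we then have
$$u=u_r(r)e_r,\qquad \sigma=p(r)\,e_r\otimes e_r+q(r)\,e_\varphi\otimes e_\varphi .$$
We put $\theta=-\xi'(r)$ and $P=p(1)$. Because $\int_0^1(\theta'^2+\theta^2/r^2)\,r\,dr<\infty$, the function $\theta$ is continuous on $[0,1]$, and $\theta(0)=\theta(1)=0$. The next lemma collects facts that are classical in the absence of an obstacle.

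**Lemma 2.** *There is exactly one axisymmetric solution. Its stresses are continuous on $[0,1]$ and satisfy*
$$(rp)'=q,\qquad (rq)'=p-\tfrac12\theta^2,\qquad q(1)=\nu P,\tag{9}$$
$$r^2(p-q)=\frac12\int_0^r\rho\,\theta^2d\rho,\qquad p+q=(1+\nu)P+\frac12\int_r^1\frac{\theta^2}\rho\,d\rho,\tag{10}$$
$$|q|\le p,\qquad q(0)=p(0),\qquad p'\le0,\qquad 0\le P\le p\le P/r^2.\tag{11}$$
*If $f\ge0$, then $\theta\ge0$, $\theta\in W^{2,\infty}_{\rm loc}(0,1)$, and*
$$-r\,(\theta'+\theta/r)'+rp\,\theta=m(r),\tag{12}$$
*where $m\ge0$ is nondecreasing.*

*Proof.* Averaging over rotations maps $\mathscr K$ into itself, so $\Pi$ has a minimizer among pairs with radial deflection. Its reaction is rotation invariant. Thus (3) for radial $y$ implies (3) for all $y$.

For any axisymmetric solution, $\operatorname{div}\sigma=0$ reads $(rp)'=q$, and the stress–strain law reads
$$u_r'+\tfrac12\theta^2=p-\nu q,\qquad u_r/r=q-\nu p .$$
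Eliminating $u_r$ gives (9). Integration gives (10), where the constant in the first formula vanishes because $\sigma\in L^2$. At $r=1$ we find $(1-\nu)P=\frac12\int_0^1\rho\theta^2d\rho\ge0$. Hence $p\pm q\ge0$, and (11) follows from (10), $rp'=q-p$ and $(r^2p)'=r(p+q)$.

Since $p\ge0$, we have $Q_\sigma(w)\ge\|w\|_a^2$ for radial $w$. By (5), every axisymmetric solution is the strict minimizer among pairs with radial deflection. So there is only one.

If $f\ge0$, then $F=f+R(\xi,\sigma)$ is a nonnegative Radon measure. Testing (2) with smooth radial functions that are constant near the origin gives (12), with $2\pi m(r)=F(\{|x|<r\})$. The maximum principle gives $\theta\ge0$. Q.E.D.

The obstacle and the load enter the next estimate only through the monotonicity of $m$.

**Lemma 3.** *If $\nu\ge0$ and $f\ge0$, then*
$$q\ge-\big(4\sqrt P+10\big)\qquad\text{on }[0,1].\tag{13}$$

*Proof.* We may assume that $q$ has a negative minimum $q_0$. Since $q(0)\ge0$ and $q(1)\ge0$, it is attained at some $r_0\in(0,1)$. Write $p_0=p(r_0)$ and $\theta_0=\theta(r_0)$. We shall show that $r\theta^2$ has a boundary layer profile on $[r_0,1]$, and then compute $q_0$ from (10).

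*Step 1. Normalization.* By (9),
$$rq'=p-q-\tfrac12\theta^2,\qquad (r^3q')'=-\tfrac r2\,(r\theta^2)' .$$
At the minimum, therefore, $\theta_0^2=2(p_0-q_0)>0$ and $(r\theta^2)'(r_0)\le0$.

Put $r=r_0e^s$ for $-\infty<s\le\ell=\log(1/r_0)$, and denote $d/ds$ by a dot. Define
$$Y=r^2p,\qquad\Theta=\frac{r\theta}{r_0\theta_0},\qquad V=e^{-2s}\dot\Theta,\qquad g=e^{-s/2}\Theta,\qquad M=\frac{r_0m}{\theta_0},$$
and set $A=Y(0)$, $M_0=M(0)$ and $\eta=-q_0/p_0\in(0,1]$. Equations (9) and (12) become
$$\ddot Y-2\dot Y=-A(1+\eta)\Theta^2,\qquad\dot V=e^{-2s}Y\Theta-M.\tag{14}$$
The second of these is equivalent to
$$\ddot g-\dot g=(Y+\tfrac34)\,g-e^{3s/2}M.\tag{15}$$
At $s=0$ we have $\dot Y=A(1-\eta)$, $g=1$, $\dot g\le0$ and $V=\dot g+\frac12$. Also $\Theta\ge0$ and $\Theta(-\infty)=0$.

*Step 2. A lower bound for $M_0$.* We claim that one of the following holds:
$$\begin{aligned}&\text{(I)}&&M_0\ge\max\{A+\tfrac34,\,3\}\quad\text{and}\quad\dot g(0)\le0;\\&\text{(II)}&&M_0\ge\max\{A,\,4\}\quad\text{and}\quad\dot g(0)\le-\tfrac12 .\end{aligned}\tag{16}$$
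The function $\dot V$ is bounded for $s\le0$, so we may integrate $1=\int_{-\infty}^0e^{2s}V\,ds$ by parts. Using (14) and $M\le M_0$, we obtain
$$M_0\ge4-2V(0)+2\int_{-\infty}^0Y\Theta\,ds.\tag{17}$$
In particular $M_0\ge3$.

Suppose first that $V<0$ at some point of $(-\infty,0]$, and let $J$ be the component of $\{V<0\}$ containing that point. Its left endpoint is finite, since $\Theta\ge0$ and $\Theta(-\infty)=0$, and $V$ vanishes there. On $J$ the nonnegative functions $\Theta$ and $e^{-2s}Y=r_0^2p$ are nonincreasing, while $M$ is nondecreasing. By (14), $V$ is concave on $J$. It is therefore decreasing on $J$, and $J$ extends to $\ell$. Thus $V(0)<0$, and letting $s\uparrow0$ in $\dot V\le0$ gives $M_0\ge A$. Together with (17), this proves (II).

Suppose next that $V\ge0$ on $(-\infty,0]$, so that $\Theta\le1$ there. Integrating the first equation in (14) backward from $0$ gives
$$\frac YA\ge y_0(s)+\eta\Big[\frac s2+\frac34(1-e^{2s})\Big],\qquad y_0(s)=\frac34+\frac s2+\frac{e^{2s}}4 .$$
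Both the bracket and $y_0-e^{3s/2}$ are concave on $[-1,0]$ and nonnegative at its endpoints. Hence
$$Y\ge Ay_0\ge Ae^{3s/2}\qquad\text{on }[-1,0].\tag{18}$$
Assume that $M_0<A+\frac34$. By (15) and (18),
$$\frac d{ds}\big(e^{-s}\dot g\big)\ge e^{s/2}\big[(A+\tfrac34)g-M_0\big]\qquad\text{on }[-1,0].$$
On any interval $(s_1,0]\subset[-1,0]$ where the right side is positive, it follows that $\dot g\le0$, and so $g\ge1$. By continuation, $g\ge1$ on $[-1,0]$; that is, $\Theta\ge e^{s/2}$ there. Now
$$\int_{-1}^0y_0e^{s/2}ds=-\tfrac25+\tfrac32e^{-1/2}-\tfrac1{10}e^{-5/2}=0.5015\ldots>\tfrac12 ,$$
so (17) yields $M_0\ge3+A$, a contradiction. Thus (I) holds.

*Step 3. The profile on $[0,\ell]$.* Put $N=M_0-\frac34$ in case (I) and $N=M_0$ in case (II). Then $N\ge A$, with $N\ge\frac94$ in case (I) and $N\ge4$ in case (II). Let
$$\lambda=\tfrac12+\sqrt{N+1},\qquad\delta=1-g,$$
so that $\lambda(\lambda-1)=N+\frac34$, $\delta(0)=0$ and $\delta\le1$. We claim that
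$$\ell\le\tfrac65,\qquad 0\le\delta\le e^{\lambda(s-\ell)}=r^\lambda\quad\text{on }[0,\ell].\tag{19}$$

From $\ddot Y\le2\dot Y$ and $\dot Y(0)\le A$ we get $Y\le\bar Y:=N(e^{2s}+1)/2$ for $s\ge0$. Since $g\ge0$ and $M\ge M_0$ there, (15) gives
$$\ddot\delta-\dot\delta\ge(\bar Y+\tfrac34)\,\delta+S.\tag{20}$$
Here, with $\beta(s)=e^{3s/2}-\frac12(e^{2s}+1)$,
$$S=N\beta+\tfrac34(e^{3s/2}-1)\ \text{ in case (I)},\qquad S=N\beta-\tfrac34\ \text{ in case (II)}.$$
We need the elementary bounds
$$\begin{gathered}\beta\ge0\quad\text{and}\quad\tfrac94\beta+\tfrac34(e^{3s/2}-1)-\tfrac94s\ge0\quad\text{on }[0,\tfrac65],\\ \beta-\tfrac s2\ge0\quad\text{on }[0,\tfrac12],\qquad \beta\ge\tfrac14\quad\text{on }[\tfrac12,1].\end{gathered}\tag{21}$$
The first three functions vanish at $0$ with nonnegative slope, and are first convex and then concave. Also $\beta$ is concave on $[\frac12,1]$. So (21) follows from the endpoint values $\beta(\frac12)>0.257$, $\beta(1)>0.287$, $\beta(\frac65)>0.038$ and $e^{9/5}>6$.

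We also use the comparison principle for initial value problems: if $\ddot\omega-\dot\omega\ge c(s)\omega$ with $c\ge0$ bounded, $\omega(0)=0$ and $\dot\omega(0)\ge0$, then $\omega\ge0$ for $s\ge0$. Finally, on an initial interval where $\delta\ge0$, (20) and $\bar Y\ge N$ give
$$e^{(\lambda-1)s}(\dot\delta-\lambda\delta)\ge\dot\delta(0)+\int_0^se^{(\lambda-1)t}S(t)\,dt.\tag{22}$$

In case (I) we work on $[0,\min\{\ell,\frac65\}]$, where $S\ge\frac94s$. Comparison gives $\delta\ge0$, and (22) gives $\dot\delta\ge\lambda\delta$. Moreover $\ddot\delta-\dot\delta-3\delta\ge\frac94s$. The polynomial
$$\delta_1=\tfrac38s^3+\tfrac3{32}s^4+\tfrac3{40}s^5$$
satisfies the reverse inequality, so $\delta\ge\delta_1$. Since $\delta_1(\frac65)>1.02$, we must have $\ell<\frac65$.

In case (II) we work on $[0,\min\{\ell,1\}]$. By (21), the negative part of $S$ is supported in $[0,3/(2N)]$ and has integral at most $9/(16N)$. Since $\lambda-1\le\sqrt N$ and $N\ge4$, the right side of (22) is at least $\frac12-\frac9{64}e^{3/4}>0$. Thus $\delta$, which is initially positive, remains positive and satisfies $\dot\delta\ge\lambda\delta$. Moreover $\beta\ge s/4$, so
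$$\ddot\delta-\dot\delta-\tfrac{19}4\delta\ge s-\tfrac34 .$$
The polynomial $\delta_2=\frac12s-\frac18s^2+\frac12s^3+\frac17s^5$ has $\dot\delta_2(0)=\frac12\le\dot\delta(0)$, and on $[0,1]$
$$\ddot\delta_2-\dot\delta_2-\tfrac{19}4\delta_2\le-\tfrac34+\tfrac78s-\tfrac{29}{32}s^2+\tfrac{27}{56}s^3\le s-\tfrac34 .$$
Hence $\delta\ge\delta_2$. Since $\delta_2(1)=\frac{57}{56}$, we must have $\ell<1$.

In both cases $\dot\delta\ge\lambda\delta\ge0$ on $[0,\ell)$. Since $\delta(\ell)=1$, (19) follows.

*Step 4. The value of $q_0$.* Put $D=1-g^2$ and $c=\frac12r_0\theta_0^2=r_0(p_0-q_0)$. On $[r_0,1]$ we have $\frac12r\theta^2=c(1-D)$ and, by (19), $0\le D\le2r^\lambda-r^{2\lambda}$. Formulas (10) give
$$(1-\nu)P=c\Big(1-\int_{r_0}^1D\,dr\Big),\qquad(1+\nu)P=2q_0+c\Big(1+\int_{r_0}^1\frac D{r^2}\,dr\Big).$$
The first identity and $\nu\ge0$ imply
$$P\ge c\Big(1-\frac2{\lambda+1}+\frac1{2\lambda+1}\Big)=\frac{2\lambda^2c}{(\lambda+1)(2\lambda+1)} .$$
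The difference of the two identities gives
$$-q_0=\frac c2\int_{r_0}^1D\,(1+r^{-2})\,dr-\nu P\le\frac{6\lambda^3c}{(\lambda^2-1)(4\lambda^2-1)} .$$
With $\mu=\sqrt{N+1}=\lambda-\frac12$, we conclude that
$$-q_0\le\frac{3\lambda P}{(\lambda-1)(2\lambda-1)}=\frac{3P}{2\mu}+\frac{3P}{\mu(2\mu-1)} .$$
By (19), $P=Y(\ell)\le\bar Y(\frac65)\le6.02\,(\mu^2-1)$. The first term is therefore at most $\frac32\sqrt{6.02\,P}\le4\sqrt P$. Since $\mu^2-1\le0.55\,\mu(2\mu-1)$ for all real $\mu$, the second is at most $3\cdot6.02\cdot0.55<10$. Q.E.D.

## 5. Uniqueness without the Gap Condition

**Theorem 2.** *Let $\Omega$ be a disc and let $C$ be constant and isotropic with $0\le\nu\le\frac12$. Let $h,K>0$ be arbitrary, let $\psi$ be any admissible radial obstacle, and let $f\in H^{-2}(\Omega)$ be any nonnegative radial load.*

(i) *Problem (P) has exactly one minimizer $(u,\xi)$. It is axisymmetric, its stress satisfies*
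$$Q_\sigma(w)\ge\tfrac18\|w\|_a^2\qquad\forall w\in H_0^2(\Omega),\tag{23}$$
*and (6) holds with $\kappa=\frac18$.*

(ii) *Let $f'\in H^{-2}(\Omega)$, not necessarily radial or nonnegative, satisfy $\|f'-f\|_*\le1/(23c_0)$. Then (P) with load $f'$ has exactly one minimizer $(u',\xi')$. Its form $Q_{\sigma'}$ is coercive, and $\|\xi'-\xi\|_a\le16\|f'-f\|_*$.*

*Proof.* Since $8^{3/2}<23$, Theorem 1(i) reduces everything to proving (23) for the solution of Lemma 2. By density we may take $w\in C_c^\infty(\Omega)$. Both sides of (23) are diagonal with respect to Fourier series in $\varphi$, so we treat one mode at a time. For radial $w$, (23) follows from $p\ge0$.

Let $w=r\,v(s)\cos n\varphi$ with $n\ge1$, where now $s=\log r$; sine modes are identical. The function $v$ is bounded and vanishes near $s=0$. As $r\to0$, its $s$-derivatives are $O(r)$, and so is $v$ if $n\ge2$. Put $k=n^2-1$. All integrals below are over $-\infty<s<0$. Integration by parts gives
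$$\frac1\pi\|w\|_a^2=\int(\ddot v+2\dot v-kv)^2=\int\big(\ddot v^2+(2k+4)\dot v^2+k^2v^2\big).\tag{24}$$
Using $\frac d{ds}(r^2p)=r^2(p+q)$, we find in the same way
$$\frac2\pi G_\sigma(w)=\int r^2\big(p(\dot v+v)^2+n^2qv^2\big)=\int r^2\big(p\,\dot v^2+kq\,v^2\big).\tag{25}$$
For $n=1$ this is nonnegative, and (23) follows.

Let $n\ge2$, and let $j>5.78$ be the first Dirichlet eigenvalue of the unit disc. Applying the Poincaré inequality to the radial functions $v$ and $rv$, we get
$$\int\dot v^2\ge j\int r^2v^2,\qquad\int r^2\dot v^2=\int\Big(\frac{d(rv)}{ds}\Big)^2+\int r^2v^2\ge\int(1+jr^2)\,r^2v^2 .$$
The second of these is a case of the improved Hardy inequality of Brezis and Vázquez [4]. Since $p\ge P$, (24) and (25) yield
$$\frac1\pi\Big(Q_\sigma(w)-\frac18\|w\|_a^2\Big)\ge k\int r^2v^2\Big[\frac74j+\frac{7k}{8r^2}+\frac Pk(1+jr^2)+q\Big].$$
Here $\frac74j>10$. The two middle terms add up to at least $2\sqrt{\frac78(1+j)P}\ge4\sqrt P$. By Lemma 3 the bracket is nonnegative. Q.E.D.

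The radius $1/(23c_0)$ depends neither on $f$ nor on $\psi$.

Theorem 2 cannot be obtained by verifying the gap condition. If $\nu=0$ and $\xi\ne0$, then (9) gives $q(1)=0$ and $q'(1)=P>0$, so $q<0$ near the edge. For a cutoff $\chi$ supported there, $G_\sigma(\chi(r)\cos n\varphi)<0$ when $n$ is large. The example at the end of this section shows that the gap condition can also fail for $\nu>0$.

We next show that both sign assumptions are needed.

**Theorem 3.** *Let $\Omega$ be a disc, let $C$ be constant and isotropic, and let $\psi$ be radial, continuous and negative. Problem (P) has infinitely many minimizers, none of them axisymmetric, in each of the following cases:*

(i) *$-1<\nu<0$ and $f$ is a sufficiently large positive constant;*

(ii) *$0\le\nu\le\frac12$ and $f$ is a suitable smooth radial load that changes sign.*

*Proof.* The rotations of an unsymmetric minimizer form an infinite family. It therefore suffices to show that the axisymmetric solution is not a minimizer. In both cases we shall have $\xi\ge0>\psi$ and $R(\xi,\sigma)=0$.

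If $(u,\xi)$ were a minimizer, then (5), applied to small multiples of any $w\in C_c^\infty(\Omega)$, would give $Q_\sigma(w)+\|T(\nabla\xi\odot\nabla w)\|_b^2\ge0$. Now $\nabla\xi\odot\nabla w=e(w\nabla\xi)-wD^2\xi$, and $T$ annihilates the first term. So it is enough to find $w$ with
$$Q_\sigma(w)+\|wD^2\xi\|_b^2<0.\tag{26}$$

(i) Let $f=t$. The axisymmetric solution without obstacle has $\xi\ge0$ by Lemma 2, so it is also the axisymmetric solution with obstacle, and $m=tr^2/2$. Constants below do not depend on $t$.

Test (12) with a fixed nonnegative bump function supported in $(\frac12,1)$, where $p\le4P$. Since $\int_0^1r\theta^2dr\le4P$, we get $t\lesssim(1+P)\sqrt P$. Thus $P\to\infty$ as $t\to\infty$, and $t\lesssim P^{3/2}$. The maximum principle gives $0\le\theta\le tr/(2P)\lesssim\sqrt P$. By (9),
$$rq\le\nu P+\tfrac12\int_r^1\theta^2d\rho ,$$
so $q\le\nu P/2<0$ on a fixed interval $[r_1,1]$ with $\frac12\le r_1<1$.

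Put $\theta_*=tr/(2p)$. Since $r|p'|\le2p$, we have $|\theta_*'|+\theta_*/r\lesssim\sqrt P$. By (12), $\theta$ minimizes
$$\int_0^1\big(\omega'^2+\omega^2/r^2+p(\omega-\theta_*)^2\big)\,r\,dr$$
subject to $\omega(1)=0$. The competitor $\omega=\theta_*\min\{1,\sqrt P(1-r)\}$ shows that $\int_\Omega|D^2\xi|^2\lesssim P^{3/2}$.

Take $w=\chi(r)\cos n\varphi$ with a fixed nonzero $\chi\in C_c^\infty(r_1,1)$. The left side of (26) is at most $c_1(n^4+P^{3/2})-c_2Pn^2$, with $c_1,c_2>0$. This is negative for $n=\lceil P^{3/8}\rceil$ and large $t$.

(ii) Let $\xi=t\xi_0$, where $\xi_0\ge0$ is smooth, radial, nonzero and supported in $\{r<\frac14\}$. The corresponding stress is $\sigma=t^2\sigma_0$. Define $f=\Delta^2\xi-\operatorname{div}(\sigma\nabla\xi)$. This load is smooth, radial and nonzero, and it has mean zero. By (10),
$$2q=P\big(1+\nu-(1-\nu)r^{-2}\big)<0\qquad\text{for }\tfrac14<r<\tfrac12 .$$
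Choose $w=\chi(r)\cos n\varphi$ supported in this annulus, with $n$ so large that $G_{\sigma_0}(w)<0$. Then $wD^2\xi=0$, and (26) holds for large $t$. Q.E.D.

*Example.* Let $\xi=\frac t4(1-r^2)^2$ with $t>0$, and put $y=1-r^2$. Then $\theta^2=t^2y^2(1-y)$, and (10) gives
$$P=\frac{t^2}{48(1-\nu)},\qquad q=\frac{t^2}{96}\Big(\frac{2\nu}{1-\nu}-y-y^2+7y^3\Big).$$
This deflection solves Problem 2 for any obstacle $\psi\le\xi$ and any load
$$f=\Delta^2\xi-\operatorname{div}(\sigma\nabla\xi)-R,$$
where $R\in H^{-2}(\Omega)$ is a nonnegative measure supported in a compact subset of $\{\psi=\xi\}$.

Condition (8) reads $p\ge\theta^2/(8(1-\nu^2))$ and $q\ge\theta^2/(16(1+\nu))$. Let $\frac14\le\nu\le\frac12$. The first inequality holds because $p\ge P$ and $\theta^2\le4t^2/27$. The second holds because $y+5.8y^2-11.8y^3<0.58<\frac23$ on $[0,1]$. By Theorem 1(ii), Problem 2 then has exactly one solution, however large $t$ is.

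On the other hand, let $0\le\nu\le\frac1{11}$ and $R=0$. Then $q<0$ at $y=\frac14$, while $f=16t+O(t^3)>0$ for small $t$. For radial $\psi$, Theorem 2 applies although the gap condition fails.

## 6. The Dual Problem and the Complementary Extremum Principle

We return to the general setting of Section 2. Call $(z,\tau)\in H_0^2(\Omega)\times\mathscr S$ *statically admissible* if $R(z,\tau)\ge0$ and $Q_\tau\ge0$. The complementary energy is
$$\Pi^*(z,\tau)=\tfrac12\|z\|_a^2+\tfrac h2\|C^{-1}\tau\|_b^2+G_\tau(z)-\inf_{y\in\mathscr K}\langle R(z,\tau),y\rangle .$$
If $\psi\in H_0^2(\Omega)$, the infimum equals $\langle R(z,\tau),\psi\rangle$. In that case $\Pi^*$ is the functional of [13, (72)], evaluated at the bending moment generated by $z$. The requirement $G_\tau\ge0$ of [13] has been relaxed to $Q_\tau\ge0$, in the spirit of [3].

**Problem 4 (P\*).** Maximize $-\Pi^*$ over the statically admissible pairs.

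**Theorem 4.** (i) *Every statically admissible pair satisfies $-\Pi^*\le\min\Pi$. Equality is attained if and only if some solution of Problem 2 has $Q_\sigma\ge0$.*

(ii) *For all data covered by Theorem 2, including the unsymmetric loads of part (ii),*
$$\max(-\Pi^*)=\min\Pi .$$
*The only maximizer is the pair $(\xi,\sigma)$ formed by the deflection and the stress of the minimizer of (P).*

*Proof.* For $y\in\mathscr K$ and a statically admissible pair $(z,\tau)$, with $R=R(z,\tau)$, identity (4) gives
$$\Pi(v,y)+\Pi^*(z,\tau)=\tfrac12Q_\tau(y-z)+\tfrac h2\|\varepsilon(v,y)-C^{-1}\tau\|_b^2+\Big(\langle R,y\rangle-\inf_{\mathscr K}\langle R,\cdot\rangle\Big).\tag{27}$$
All three terms are nonnegative, which proves the inequality.

If a solution $(u,\xi)$ has $Q_\sigma\ge0$, then $(\xi,\sigma)$ is statically admissible. By (3), all three terms vanish for $(v,y)=(u,\xi)$ and $(z,\tau)=(\xi,\sigma)$.

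Conversely, suppose that $-\Pi^*(z,\tau)=\min\Pi$, and insert a minimizer $(u,\xi)$ in (27). Then $\tau=\sigma$, so $Q_\sigma\ge0$, and moreover $Q_\sigma(\xi-z)=0$. This proves (i).

In (ii), $Q_\sigma$ is coercive by Theorem 2. Hence equality is attained, and $Q_\sigma(\xi-z)=0$ forces $z=\xi$. Q.E.D.

The relaxation from $G_\tau\ge0$ to $Q_\tau\ge0$ is necessary. In Theorem 2(i) with $\nu=0$ and $\xi\ne0$, the only pair that attains the primal value violates the gap condition.
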